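# The Cost of Nondegeneracy in Linear Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—The primal Newton method for linear cone programming is constructed under the assumption that every feasible point is nondegenerate. We ask whether this can be arranged by introducing auxiliary variables. For some three-dimensional sets representable by second-order cones, it is impossible over any symmetric cone. For every 0/1-polytope, we find the least rank of a symmetric cone over which it is possible. If the polytope is not a Cartesian product, this rank is the number of vertices. Lower bounds are also proved for general polytopes, for strictly feasible formulations of bounded degeneracy, and for approximate formulations of 0/1-polytopes that are not products.

**Keywords:** linear cone programming, second-order cone, nondegeneracy, extended formulation, 0/1-polytope.

## INTRODUCTION

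Zhadan's primal Newton method [1] eliminates the dual variable from the optimality conditions by inverting a matrix $\Gamma(x)$. To make this possible on the whole feasible set, all feasible points are assumed to be nondegenerate in the sense of [2]. An assumption of the same kind underlies the guarantees for the Burer–Monteiro method in [3]. Nondegeneracy depends on how the feasible set is described, and in cone programming a set is usually described as a projection, which can be done in many ways. This raises the question of whether the assumption of [1] can always be met by a suitable description, and at what cost.

The closest earlier work concerns linear programming. Kaibel and Walter [4] studied the least number of facets of a simple polytope that projects onto a given polytope. By a combinatorial method, they showed that it equals the number of vertices for hypersimplices, perfect matching polytopes of complete graphs, and certain flow polytopes and random 0/1-polytopes. For the spanning tree polytope of the complete graph $K_n$, they obtained the lower bound $2^{n-o(n)}$. The general theory of conic lifts (see [5, 6]) does not restrict degeneracy, so it gives no large lower bounds for polytopes that have small linear descriptions.

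We allow all symmetric cones, including orthants, second-order cones of any dimension, and semidefinite cones. The size of a cone is measured by its rank. The main result, Theorem 3, determines the least size of a nondegenerate description of every 0/1-polytope. For spanning trees it is exactly $n^{n-2}$, which improves the bound of [4] already for linear programming. Theorems 4 and 5 show what remains of this obstruction when some degeneracy or a small error is allowed.

In Section 1, the dual variable is used to describe normal cones. Section 2 deals with convex cones and general polytopes, and Section 3 with 0/1-polytopes. Throughout, $e_i$ is the $i$th coordinate vector.

## 1. FORMULATIONS AND THE DUAL VARIABLE

Let $E$ be a Euclidean Jordan algebra with product $x\circ y$, unit $e$, rank $\nu$, and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Its cone of squares $\mathcal K$ is called a symmetric cone. The orthant $\mathbb R^n_+$ and the cone of positive semidefinite matrices of order $n$ have rank $n$. A second-order cone has rank 2, and ranks add under direct products. Put

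$$W(x)y=x\circ y,\qquad Q(s)=2W(s)^2-W(s^2).$$

For the cones of [1], $W(x)$ consists of the blocks $\operatorname{Diag}(x_1)$ and $\operatorname{Arr}(x_i)$. For matrices, $Q(s)y=sys$. We use the following standard facts (see [7]).

(a) The cone $\mathcal K$ is self-dual. The operators $W(x)$ and $Q(s)$ are self-adjoint, and $W(x)\succeq0$ for $x\in\mathcal K$. For all $s\in E$, we have $Q(s)\mathcal K\subset\mathcal K$, $Q(s)e=s^2$, and $Q(s^2)=Q(s)^2$.

(b) Every element has $\nu$ real eigenvalues, and it lies in $\mathcal K$ exactly when they are nonnegative. For $x,v\in\mathcal K$, the equality $\langle x,v\rangle=0$ is equivalent to $x\circ v=0$.

(c) The determinant is a form of degree $\nu$, positive in $\operatorname{int}\mathcal K$ and zero on $\partial\mathcal K$. The Hessian of $\ln\det$ is negative definite in $\operatorname{int}\mathcal K$. For $a\in\operatorname{int}\mathcal K$ and $s\in E$, all roots of $t\mapsto\det(s+ta)$ are real.

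(d) Every face of $\mathcal K$ is a symmetric cone of rank at most $\nu$ in its own span.

Suppose that $V$ is a linear map into $E$ and that $G=V^{-1}(\mathcal K)$ has nonempty interior. The set $V(G)$ spans the range of $V$ and meets the relative interior of the smallest face of $\mathcal K$ containing it. After replacing $\mathcal K$ by this face and $E$ by its span, we therefore have

$$\operatorname{int}G=V^{-1}(\operatorname{int}\mathcal K).\tag{1}$$

**Definition 1.** A *formulation of rank $\nu$* of a nonempty set $C\subset\mathbb R^d$ is a representation

$$C=\Pi\mathcal F,\qquad \mathcal F=\{x\in\mathcal K:\ \mathcal Ax=b\},$$

where $\Pi$ is linear and $\mathcal A$ is a linear map of $E$ onto $\mathbb R^m$, $m\ge1$. It is *strictly feasible* if $\mathcal F$ meets $\operatorname{int}\mathcal K$. A point $x\in\mathcal F$ is said to lie *over* $\Pi x$.

Let $\mathcal L$ be the range of $\mathcal A^\top$. For $x\in\mathcal F$, define

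$$\Gamma(x)=\mathcal AW(x)\mathcal A^\top,\qquad \mathcal Z(x)=\{s\in\mathcal L:\ x\circ s=0\}.$$

When $x\circ s=0$, we say that $s$ *annihilates* $x$. Since $W(x)\succeq0$, the operator $\mathcal A^\top$ maps $\ker\Gamma(x)$ isomorphically onto $\mathcal Z(x)$.

**Definition 2.** The *corank* of $x\in\mathcal F$ is $k(x)=\dim\ker\Gamma(x)$. A formulation is *nondegenerate* if $k(x)=0$ for all $x\in\mathcal F$.

The tangent space to $\mathcal K$ at $x$ is the range of $W(x)$, and $\mathcal Z(x)$ is the orthogonal complement of the sum of this space and $\ker\mathcal A$. Thus, for the cones of [1], Definition 2 is exactly the assumption made there. A simple polytope with $n$ facets, written in slack variables, is a nondegenerate formulation of rank $n$.

Put $h(c)=\inf_{z\in C}\langle c,z\rangle$. The inner normal cone at $p\in C$ is $\sigma_p=\{c:\langle c,p\rangle=h(c)\}$.

**Assertion 1.** *Every nondegenerate formulation is strictly feasible. In a strictly feasible formulation, for every $c$ with finite $h(c)$, there is $v(c)\in\mathcal K\cap(\Pi^\top c+\mathcal L)$ such that*

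$$\langle x,v(c)\rangle=\langle c,\Pi x\rangle-h(c),\qquad x\in\mathcal F.\tag{2}$$

**Proof.** If the affine space $\mathcal Ax=b$ misses $\operatorname{int}\mathcal K$, separation gives a nonzero $s\in\mathcal K\cap\mathcal L$ orthogonal to $\mathcal F$. By (b), $s\in\mathcal Z(x)$ for every feasible $x$. This proves the first statement. Under strict feasibility, conic duality gives $u$ with $v(c)=\Pi^\top c-\mathcal A^\top u\in\mathcal K$ and $\langle b,u\rangle=h(c)$. This yields (2). ∎

If $v(c)$ is not unique, we fix one choice. By (2) and (b), for $c\in\sigma_p$ the vector $v(c)$ annihilates every feasible point over $p$.

**Assertion 2.** *In a strictly feasible formulation, let $x$ lie over a point $p$ with $\operatorname{int}\sigma_p\ne\varnothing$. Then there is a linear map $V_x$ such that $v(c)-V_xc\in\mathcal Z(x)$ for $c\in\sigma_p$, and*

$$\sigma_p=\{c:\ V_xc+y\in\mathcal K\text{ for some }y\in\mathcal Z(x)\}.\tag{3}$$

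**Proof.** The pairs $(c,s)$ with $s\in\Pi^\top c+\mathcal L$ and $x\circ s=0$ form a linear space. It contains $(c,v(c))$ for all $c\in\sigma_p$, so it projects onto $\mathbb R^d$. Let $c\mapsto(c,V_xc)$ be a linear right inverse of this projection. The first statement follows, and so does the inclusion $\subset$ in (3). Conversely, suppose that $s=V_xc+y\in\mathcal K$ with $y\in\mathcal Z(x)$. Then, for every $x'\in\mathcal F$,

$$\langle c,\Pi x'-p\rangle=\langle x'-x,s\rangle=\langle x',s\rangle\ge0.\qquad∎$$

At a nondegenerate point,

$$V_xc=\Pi^\top c-\mathcal A^\top\Gamma^{-1}(x)\mathcal AW(x)\Pi^\top c.$$

This is the weak dual variable of [1], now regarded as a function of the objective. In a nondegenerate formulation, these linear functions must agree wherever their normal cones meet.

## 2. CONVEX CONES AND GENERAL POLYTOPES

We first show that a nondegenerate formulation need not exist. The second part of the proof uses the real-zero obstruction of Helton and Vinnikov [8].

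**Theorem 1.** *A pointed closed convex cone has a nondegenerate formulation if and only if it is a linear image of a symmetric cone. For $1<\alpha<\infty$, $\alpha\neq2$, the compact set*

$$C_\alpha=\{(t,z)\in\mathbb R\times\mathbb R^2:\ \|z\|_\alpha\le t\le1\}$$

*has no nondegenerate formulation.*

**Proof.** If $C=\Pi\mathcal K$, use the cone $\mathcal K\times\mathbb R_+$ with the single constraint that the last variable equals 1. Then $\Gamma\equiv1$.

Conversely, let a pointed closed cone $C$ have a nondegenerate formulation. Its dual cone $C^*=\sigma_0$ has nonempty interior, so (3) gives $C^*=V^{-1}(\mathcal K)$ for a linear map $V$. Arrange (1). Then $\ker V^\top\cap\mathcal K=\{0\}$, so the cone $V^\top\mathcal K$ is closed. Its dual is $C^*$, and hence $C=V^\top\mathcal K$.

Suppose now that $C_\alpha$ has a nondegenerate formulation. Its normal cone at the origin is $\{(t,z):\|z\|_\beta\le t\}$, where $1/\alpha+1/\beta=1$. Write this cone as $V^{-1}(\mathcal K)$, arrange (1), and put $f=\det V$. The form $f$ vanishes on the boundary of the normal cone. Hence

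$$f(t,y,1)=0\quad\text{for}\quad y=\exp\zeta,\quad t=(1+\exp(\beta\zeta))^{1/\beta}$$

when $\zeta<0$. By analytic continuation, the same holds for $\operatorname{Re}\zeta<0$.

If $1<\beta<2$, take $\operatorname{Im}\zeta=\pi$. Then $y$ is real and $t$ is not, which contradicts (c) with $a=V(1,0,0)$. If $\beta>2$, take $\operatorname{Im}\zeta=2\pi/\beta$. Then $t>1$ is real and $y$ is not. By homogeneity, this contradicts (c) with $a=V(t,0,1)$ and $s=V(0,1,0)$. ∎

The set $C_4$ is described with three second-order cones by $z_i^2\le tw_i$, $w_i\ge0$, and $\|w\|_2\le t\le1$. Thus the assumption of [1] cannot always be met, even by passing to semidefinite programming.

A polytope $P$ with $N$ vertices always has a nondegenerate formulation of rank $N$. Take one variable $\lambda_p$ for each vertex $p$ and put

$$\lambda\in\mathbb R^N_+,\qquad \sum_p\lambda_p=1,\qquad \Pi\lambda=\sum_p\lambda_pp.\tag{4}$$

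To obtain lower bounds, we need a degree estimate. Estimates of this type are familiar in the theory of lifts (see [5, 6]). We prove the version required here.

**Assertion 3.** *Let $V:\mathbb R^n\times\mathbb R^k\to E$ be linear, and suppose that $V(0,y)\in\mathcal K$ implies $V(0,y)=0$. If*

$$H=\{z:\ V(z,y)\in\mathcal K\text{ for some }y\}$$

*is a polyhedral cone with nonempty interior, then it has at most $\nu^{k+1}$ facets.*

**Proof.** Assume $H\ne\mathbb R^n$ and put $G=V^{-1}(\mathcal K)$. Restrict $V$ to the span of $G$, which projects onto $\mathbb R^n$, and factor out the vectors $(0,y)$ in the kernel of $V$. Then arrange (1). These steps preserve $H$ and do not increase $k$ or $\nu$. Now $G$ contains no nonzero vector $(0,y)$, so $\|y\|\le\mathrm{const}\,\|z\|$ on $G$.

Put $f=\det V$. For $z\in\operatorname{int}H$, the fiber of $G$ over $z$ is compact and meets $\operatorname{int}G$. Hence $f$ has a positive maximum $g(z)$ on this fiber, attained at an interior point $y(z)$. There $f_y=0$, and $f_{yy}$ is negative definite by (c). The function $g$ is homogeneous of degree $\nu$. It tends to zero at every point of $\partial H$, because the points of $G$ over $\partial H$ lie on $\partial G$.

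The points $(z,y(z))$ with $g(z)=1$ satisfy the $k+1$ equations

$$f=1,\qquad f_y=0.$$

At these points the Jacobian has rank $k+1$, since $f_{yy}$ is nonsingular and $\langle f_z,z\rangle=\nu$. They therefore lie on components of dimension $n-1$ of the complex solution set. By Bézout's inequality, the total degree of these components is at most $\nu^{k+1}$. Linear projection does not increase the degree, and a proper subvariety of degree $D$ lies in a hypersurface of degree at most $D$ (see [9]). Thus a nonzero polynomial $\Phi(z)$ of degree at most $\nu^{k+1}$ vanishes on $\{g=1\}$.

Multiply the identity $\Phi(g(z)^{-1/\nu}z)=0$ by $g(z)^{\deg\Phi/\nu}$ and let $z$ approach $\partial H$. It follows that the leading form of $\Phi$ vanishes on $\partial H$. It is therefore divisible by the linear form of every facet. ∎

Consider the functions on $\mathbb R^d$ that are linear on the normal cone of each vertex of $P$. Let $\delta(P)$ be the dimension of this space modulo the linear functions. This is the dimension of the cone of Minkowski summands of multiples of $P$, taken up to translation (see [10]). In particular, $\delta(P)=1$ means that $P$ is Minkowski indecomposable.

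**Theorem 2.** *Let $P$ be a polytope with $N\ge2$ vertices.*

*(i) Every nondegenerate formulation of $P$ satisfies $N\le\nu^{\delta(P)}$. If $P$ is Minkowski indecomposable, the least rank of such a formulation is $N$.*

*(ii) In a strictly feasible formulation of $P$, let $x$ lie over a vertex incident to $\Delta$ edges. Then $\Delta\le\nu^{k(x)+1}$.*

**Proof.** (i) Choose a basis $h_1=h,h_2,\dots,h_\delta$ of the space just defined, modulo linear functions. By Assertion 2, $v(c)$ is linear on the normal cone of every vertex. Hence

$$v(c)=V_0c+\sum_{j=1}^{\delta}h_j(c)s_j$$

for a linear map $V_0$ and fixed $s_j\in E$. Comparing coefficients in (2), we obtain, for all $x\in\mathcal F$,

$$\langle x,V_0c\rangle=\langle c,\Pi x\rangle,\qquad \langle x,s_1\rangle=-1,\qquad \langle x,s_j\rangle=0\quad(j\ge2).$$

Put $V(c,t,y)=V_0c+ts_1+\sum_{j\ge2}y_js_j$, and let $H$ be the projection of $V^{-1}(\mathcal K)$ to the variables $(c,t)$. Since $\langle x,V(c,t,y)\rangle=\langle c,\Pi x\rangle-t$, the cone $H$ is contained in $\{t\le h(c)\}$. It contains the graph of $h$. Adding the points of this graph over $c$ and $-c$, with $c$ nonconstant on $P$, shows that it also contains $(0,-1)$. Therefore $H=\{t\le h(c)\}$, and this cone has $N$ facets.

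The vectors $V(0,0,y)$ are orthogonal to a strictly feasible point, so they lie in $\mathcal K$ only if they vanish. Assertion 3 with $k=\delta-1$ gives the inequality. For $\delta=1$, it is attained by (4).

(ii) The cone $\sigma_p$ of the vertex has $\Delta$ facets. An element of $\mathcal Z(x)$ lies in $\mathcal L$ and is orthogonal to $x$, so it is orthogonal to all of $\mathcal F$. Strict feasibility gives $\mathcal Z(x)\cap\mathcal K=\{0\}$. Apply Assertion 3 to (3). ∎

**Example 1.** The exponent in (i) cannot be lowered. A product of $r$ simplices with $n$ vertices each has $\delta=r$, $N=n^r$, and a nondegenerate formulation of rank $rn$.

In the assignment polytope of order $n$, permutations that differ by one cycle are adjacent, so $\Delta\ge(n-1)!$. By (ii), strictly feasible formulations of polynomial rank have points of corank $\Omega(n)$. The usual formulation has maximal corank $n-1$, so this order is exact.

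## 3. FORMULATIONS OF 0/1-POLYTOPES

For $x,y\in\mathcal K$, define

$$|s|_x=\langle x,s^2\rangle^{1/2},\qquad |s|_{x,y}=\langle x,Q(s)y\rangle^{1/2}.$$

By (a), these are square roots of nonnegative quadratic forms in $s$, and hence seminorms. Since $\lambda_{\max}(y)e-y\in\mathcal K$, we have

$$|s|_{y,x}=|s|_{x,y}\le\lambda_{\max}(y)^{1/2}|s|_x,\qquad |s|_x\le\lambda_{\max}(x)^{1/2}\|s\|.\tag{5}$$

In particular, $|s|_{x,y}=0$ if $s$ annihilates $x$ or $y$. For $s\in\mathcal K$, the operator $T=Q(s^{1/2})$ maps $\mathcal K$ into itself, and

$$\operatorname{tr}Tx=\langle x,s\rangle,\qquad \langle Tx,Ty\rangle=|s|^2_{x,y}.\tag{6}$$

We will use $T$ to make points over different vertices orthogonal, as happens for the corners of a joint numerical range (see [11]). The following form of Welch's inequality [12] then bounds their number.

**Assertion 4.** *If $y_1,\dots,y_N\in\mathcal K$ have trace 1 and $\langle y_i,y_j\rangle\le\theta$ for $i\ne j$, where $\theta\ge0$, then $1/\nu\le1/N+\theta$. In particular, $\mathcal K$ contains at most $\nu$ pairwise orthogonal nonzero elements.*

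**Proof.** We have $\|y_i\|\le1$. The sum $y$ of these elements has trace $N$, so $N^2/\nu\le\|y\|^2\le N+N^2\theta$. ∎

From now on, constant coordinates of a 0/1-polytope are deleted. A 0/1-polytope of positive dimension is called *irreducible* if no partition of its coordinates into two nonempty sets represents it as a Cartesian product. Every 0/1-polytope of positive dimension is a product of irreducible ones.

To our recollection, the Minkowski indecomposability of irreducible 0/1-polytopes is due to Higashitani, Padrol, and Sanyal, and we do not claim it. We need a form of this property that involves only objectives from $\Sigma=\{0,\pm1\}^d$, and we prove it directly.

For a vertex $p$, put $e_i^p=(1-2p_i)e_i$. Then $\langle e_i^p,z-p\rangle=|z_i-p_i|$ on the cube, so $e_i^p\in\sigma_p$. Join two coordinates $i\ne j$ by an edge if there are vertices $p,q$ that differ in both of them, and a vector $g$, such that

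$$g\ \text{ and }\ g'=g+e_i^p-e_j^p\ \text{ belong to }\ \Sigma\cap\sigma_p\cap\sigma_q.\tag{7}$$

**Assertion 5.** *For an irreducible 0/1-polytope, this graph is connected.*

**Proof.** Partition the coordinates into nonempty sets $I$ and $J$. Call an ordered pair of vertices $(p,q)$ *bad* if $(p_I,q_J)$ is not a vertex. Bad pairs exist by irreducibility. Choose one with the least Hamming distance. Then $p_I\ne q_I$ and $p_J\ne q_J$.

Let $z\ne p,q$ be a vertex that agrees with $p$ and $q$ wherever they agree with each other. The pair $(p,z)$ is closer than $(p,q)$, so $z'=(p_I,z_J)$ is a vertex. The pair $(z',q)$ is bad, and minimality forces $z_J=p_J$. Likewise, $z''=(z_I,q_J)$ is a vertex and $(p,z'')$ is bad, which forces $z_I=q_I$. Hence $z=(q_I,p_J)$.

Choose $i\in I$ and $j\in J$ in which $p$ and $q$ differ. Let $g$ be the sum of the vectors $e_l^p$ over all $l$ with $p_l=q_l$. Then $g\in\Sigma\cap\sigma_p\cap\sigma_q$ and $g'\in\Sigma$. For any vertex $z$,

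$$\langle g',z-p\rangle=\langle g,z-p\rangle+|z_i-p_i|-|z_j-p_j|.$$

This is nonnegative if the first term is at least 1. Otherwise $z$ is one of $p$, $q$, and $(q_I,p_J)$, where the values are 0, 0, and 1. Thus (7) holds, and an edge joins $I$ to $J$. ∎

Given a strictly feasible formulation, put $s_i=v(e_i)+v(-e_i)\in\mathcal K$. With every instance of (7), associate the two vectors

$$\begin{aligned}\rho&=v(g')+v(e_j^p)-v(g)-v(e_i^p),\\ \rho'&=v(g')+v(-e_i^p)-v(g)-v(-e_j^p).\end{aligned}$$

We call them *defects based at* $p$ and $q$, respectively. The four objectives in a defect lie in the normal cone of its base vertex, and their signed sum is zero. Therefore

$$\rho,\rho'\in\mathcal L,\qquad s_j-s_i=\rho-\rho'.\tag{8}$$

In a formulation of the polytope itself, a defect annihilates every feasible point over its base vertex, and (2) gives $\langle x,s_i\rangle=1$ on $\mathcal F$.

**Theorem 3.** *Let $P=P_1\times\dots\times P_r$, where $P_t$ is an irreducible 0/1-polytope with $N_t$ vertices. The least rank of a nondegenerate formulation of $P$ over a symmetric cone is*

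$$1+\sum_{t=1}^r(N_t-1).\tag{9}$$

*In particular, for irreducible $P$ it is the number of vertices, and it is attained by the linear formulation (4).*

**Proof.** Take a nondegenerate formulation. Composing $\Pi$ with a coordinate projection gives a nondegenerate formulation of each factor. All defects of a factor vanish, since each lies in some $\mathcal Z(x)$. By (8) and Assertion 5, $s_i=s_j$ whenever $i$ and $j$ belong to the same factor.

Choose $x_q\in\mathcal F$ over every vertex $q$. We claim that, if $q$ and $q'$ differ in the factor containing the coordinate $i$, then

$$|v(\pm e_i)|_{x_q,x_{q'}}=0.\tag{10}$$

Let $j$ be a coordinate of this factor in which they differ. Each of $v(e_j)$ and $v(-e_j)$ annihilates one of $x_q$ and $x_{q'}$, so $s_j$ has seminorm zero. One of $v(\pm e_i)$ annihilates $x_q$, and their sum is $s_i=s_j$. This proves (10).

Fix a vertex $p$ and put $s=\sum_iv(e_i^p)\in\mathcal K$. Let $\mathcal N$ be the set of vertices that differ from $p$ in exactly one factor, so that $|\mathcal N|=\sum_t(N_t-1)$. Take distinct $q,q'\in\mathcal N$. In any given factor, either they differ from each other, or both agree with $p$. In the first case (10) applies to the coordinates $i$ of that factor. In the second, $v(e_i^p)$ annihilates $x_q$. Hence $|s|_{x_q,x_{q'}}=0$.

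By (6), the elements $Tx_q$, $q\in\mathcal N$, are pairwise orthogonal. Their traces are $\|q-p\|_1>0$. The element $Tx_p\in\mathcal K$ has trace zero and therefore vanishes, so $\langle x_p,Tx_q\rangle=0$. Finally, $x_p\ne0$ because $\langle x_p,s_1\rangle=1$. Assertion 4 gives $\nu\ge|\mathcal N|+1$.

To attain this bound, consider the space $Y$ of tuples $y=(y_1,\dots,y_r)$, $y_t\in\mathbb R^{N_t}$, whose blocks all have the same sum of entries $\tau(y)$. Its dimension is (9). Index the entries of $y_t$ by the vertices of $P_t$. On the cone of positive semidefinite operators on $Y$, define the linear maps $\mathcal A$ and $\Pi$ by

$$\mathcal A(yy^\top)=\big(\tau(y)^2,\|y_1\|^2,\dots,\|y_r\|^2\big),\qquad \Pi(yy^\top)=\Big(\sum_qy_{t,q}^2\,q\Big)_{t=1}^r,$$

and put $b=(1,\dots,1)$. Then $\Pi\mathcal F\subset P$. Every vertex is obtained by taking the blocks $y_t$ to be coordinate vectors, so $\Pi\mathcal F=P$.

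Let $X\in\mathcal F$ and $\Gamma(X)w=0$. Then the range of $X$ lies in the kernel of the quadratic form $w_0\tau(y)^2+\sum_tw_t\|y_t\|^2$. Suppose that $w_t\ne0$ for some $t\ge1$. Pairing with the vectors supported in block $t$ and having zero sum shows that, for every $y$ in the range of $X$, all entries of $y_t$ are equal. Thus $\tau(y)^2=N_t\|y_t\|^2$ on this range, and the constraints give $1=N_t$, which is false. Hence $w_1=\dots=w_r=0$, and then $w_0=\langle X,\mathcal A^\top w\rangle=0$. So $\Gamma(X)$ is nonsingular, which also shows that $\mathcal A$ is onto. ∎

If only the cones of [1] are allowed, the least rank lies between (9) and $\sum_tN_t$, since (4) can be used for each factor.

**Example 2.** Suppose that the coordinates in some set cannot all equal 1 at a vertex, while those in every proper subset can. Such a set lies within one factor. For spanning trees of $K_n$, $n\ge3$, the edges of a triangle form such a set. For assignments, $n\geq2$, two edges at a common node do, and for Hamiltonian cycles of $K_n$, $n\ge4$, three edges at a common node do. These sets connect all coordinates, so the three polytopes are irreducible. The least ranks of their nondegenerate formulations are $n^{n-2}$, $n!$, and $(n-1)!/2$.

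We next allow degenerate points of bounded corank.

**Theorem 4.** *Suppose that a face of a polytope $P$ is affinely isomorphic to a product of $r$ irreducible 0/1-polytopes, each with more than $\nu$ vertices. Then every strictly feasible formulation of $P$ of rank $\nu$ has a feasible point of corank at least $r$.*

**Proof.** Let an affine map $\psi$ take the face onto $P_1\times\dots\times P_r$. Let $\varphi$ be an affine function that is nonnegative on $P$ and vanishes there exactly on the face. Choose $M$ so large that, for every $c$ with entries $0,\pm1$, the function $\langle c,\psi\rangle+M\varphi$ attains its minimum over $P$ on the face. In this proof, $v(c)$ denotes the vector given by Assertion 1 for the linear part of this function.

For feasible points over the face, (2) holds with $\psi\Pi$ in place of $\Pi$ and with $h$ taken for the product. Form the vectors $s_i$ and the defects of each factor from these $v(c)$. The multiples of $\varphi$ cancel in a defect, so (8) remains valid. Below, we consider only points $x$ over the face, and their components are those of $\psi(\Pi x)$.

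We construct vertices $p^t\in P_t$ and linearly independent $\rho_t\in\mathcal L$ such that $\rho_t$ annihilates every point whose $t$th component is $p^t$. Suppose that this has been done for all indices below $t$. For each vertex $q$ of $P_t$, choose $x_q$ with first components $p^1,\dots,p^{t-1},q$.

Assume that every defect of $P_t$ lies in the span of $\rho_1,\dots,\rho_{t-1}$. By (8) and Assertion 5, all differences $s_i-s_j$ within this factor then annihilate all $x_q$. Fix $i$. For $q\ne q'$, choose $j$ with $q_j\ne q'_j$. Then

$$|s_i|_{x_q,x_{q'}}=|s_j|_{x_q,x_{q'}}=0,\qquad \langle x_q,s_i\rangle=1.$$

By (6) and Assertion 4, $P_t$ has at most $\nu$ vertices, a contradiction. Hence some defect $\rho_t$ lies outside the span, and we let $p^t$ be its base vertex.

A point $x$ with components $p^1,\dots,p^r$ has $\rho_1,\dots,\rho_r\in\mathcal Z(x)$. ∎

**Example 3.** The hypersimplex $\{z\in[0,1]^d:\sum_iz_i=j\}$, $1\le j<d$, is irreducible by the test of Example 2, applied to sets of $j+1$ coordinates. Its usual formulation, with variables $z_i$ and $1-z_i$, has rank $2d$. An element $s\in\mathcal L$ has entries $w_i+w_0$ and $w_i$. With $t_i=w_i+z_iw_0$, we have

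$$|s|_x^2=\sum_it_i^2+w_0^2\sum_iz_i(1-z_i),\qquad \|s\|^2\le4\sum_it_i^2+2dw_0^2.\tag{11}$$

Thus the corank is at most 1. A product of $r$ copies therefore has a strictly feasible formulation of rank $2dr$ and corank at most $r$. By Theorem 4, a strictly feasible formulation of corank at most $r-1$ needs rank at least $\binom dj$. So a single unit of corank can make an exponential difference, for every $r$.

For spanning trees of $K_n$, let $t=\lfloor(n-1)/(k+1)\rfloor\ge2$. Take $k+1$ cliques of size $t+1$ that share one node, and attach each remaining node by one edge. The spanning trees of this subgraph form a product face. Hence a strictly feasible formulation of corank at most $k$ has rank at least $(t+1)^{t-1}$. Polynomial rank forces $k=\Omega(n\ln\ln n/\ln n)$.

In practice, degeneracy is often removed by perturbing $b$. This changes the set slightly and leaves $\Gamma(x)$ nearly singular. The last theorem shows that every small approximate formulation with bounded primal and dual solutions has the same drawback.

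**Theorem 5.** *Let $P\subset\mathbb R^d$ be an irreducible 0/1-polytope with $N$ vertices. Consider a formulation of rank $\nu$ of a set $C$ whose Hausdorff distance from $P$ in the $\ell_1$ norm is at most $\varepsilon\le1/4$. Suppose that, for some $\gamma>0$, all $x\in\mathcal F$, and all $c\in\Sigma$,*

$$\Gamma(x)\succeq\gamma\mathcal A\mathcal A^\top,\qquad \lambda_{\max}(x)\le R,\qquad \lambda_{\max}(v(c))\le D.$$

*Then*

$$\frac1\nu\le\frac1N+\frac{512\,d^2R^2D\,\varepsilon}{\gamma}.\tag{12}$$

**Proof.** Here $v$ and $h$ refer to $C$, while the normal cones and (7) refer to $P$. Relations (8) still hold. For $s\in\mathcal L$, the assumptions and (5) give

$$\gamma\|s\|^2\le|s|_x^2\le R\|s\|^2.$$

In particular, $\gamma\le R$.

The set $\mathcal F$ is compact, so for each vertex $p$ there is $x_p\in\mathcal F$ with $\|\Pi x_p-p\|_1\le\varepsilon$. If $c\in\Sigma\cap\sigma_p$, then (2) gives $\langle x_p,v(c)\rangle\le2\varepsilon$. Since $Dv(c)-v(c)^2\in\mathcal K$, it follows that

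$$|v(c)|_{x_p}\le\eta,\qquad \eta=\sqrt{2D\varepsilon}.$$

A defect $\rho$ based at $p$ thus satisfies $|\rho|_{x_p}\le4\eta$, and hence $\|\rho\|\le4\eta/\sqrt\gamma$. By (8) and Assertion 5,

$$\|s_i-s_1\|\le8(d-1)\eta/\sqrt\gamma,\qquad 1\le i\le d.$$

For vertices $p\ne q$, choose $i$ with, say, $p_i=0$ and $q_i=1$. Write $s_1=v(e_i)+v(-e_i)+(s_1-s_i)$ and apply (5):

$$|s_1|_{x_p,x_q}\le2\sqrt R\,\eta+\frac{8(d-1)R\eta}{\sqrt\gamma}\le\frac{8dR\eta}{\sqrt\gamma}.$$

By (2), every number $\langle x_p,s_1\rangle$ equals the width $\omega$ of $C$ in the first coordinate, and $\omega\ge1-2\varepsilon\ge1/2$. Applying (6) with $s=s_1/\omega$, and then Assertion 4, gives (12). ∎

**Example 4.** For $\nu\le N/2$, inequality (12) gives $\gamma\le1024\,\nu d^2R^2D\varepsilon$. The first power of $\varepsilon$ cannot be improved. In the formulation of the hypersimplex, replace $j$ by $j+\varepsilon$, where $0<\varepsilon\le1/4$. The new set is at distance $\varepsilon$ from the hypersimplex, and $\nu=2d$, $R=1$. The optimal multiplier of the sum constraint is an entry of $c$, so $D\le2$. By concavity, $\sum_iz_i(1-z_i)\ge\varepsilon(1-\varepsilon)$, and (11) shows that one can take $\gamma=\varepsilon/(3d)$.

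We do not know a characterization of all compact convex sets that have a nondegenerate formulation.
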